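# The Minimum Number of Measurements for Regularized Modified Basis Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how few measurements regularized modified basis pursuit (reg-mod-BP) needs for exact recovery when the measurement matrix can be chosen freely. Suppose that, independently on each of the $k$ entries of the support estimate, the upper constraint is active with probability $p_+$ and the lower one with probability $p_-$. For a Gaussian matrix and no misses, the threshold is known to be $k$ times the arithmetic mean of $1-p_+$ and $1-p_-$. We prove that the optimum over all matrices is $k$ times their *harmonic* mean. Low-pass Fourier measurements attain it, and their recovery probability is asymptotically the largest possible even inside the transition window. The same rate can be approached with noise and a linear number of misses. For a class of quantized errors that includes all two-level, uniform and log-convex laws, no separable convex program does better with any matrix. For binary signals of density $p$, the optimal rate is $2p(1-p)$.

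## I. Introduction

This paper finds the smallest number of measurements from which reg-mod-BP recovers a signal exactly, the minimum being taken over all measurement matrices. Reg-mod-BP, given in (2), uses an estimate $T$ of the support and an estimate $\hat\mu_T$ of the signal on $T$. It adds a box constraint around $\hat\mu_T$ to modified compressive sensing [2].

Lu and Vaswani [1] observed that the box helps exact recovery through its active constraints, which arise when the signal and its estimate are quantized. They proved sufficient conditions in terms of restricted isometry constants. Their conditions leave three questions open. How many measurements can the active constraints save? Which matrix makes the best use of them? Would another convex cost save more? We answer the first two for independent errors and few misses. We answer the third for separable costs and a class of error laws containing the uniform law used in [1].

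Sharp thresholds for box-constrained recovery are known mainly for random matrices. For Gaussian matrices, each active constraint saves half a measurement [3], [4]. When upper and lower constraints are equally likely to be active, no matrix does better, by the classical count of cells in a hyperplane arrangement [3], [5]. When they are not equally likely, one can do better by adding a linear cost [6], [7] or by using a matrix with nonzero mean [8]. Gaussian thresholds for general convex costs are given in [9], and limits on symmetric convex penalties under Gaussian designs in [10]. These results do not say what the best matrix can achieve in the biased case.

Low-pass measurements have been analyzed by counting sign changes, for nonnegative signals in [11] and for binary signals in [12]. Our Proposition 1 is that classical argument. Our main contribution is the converse, which holds for every matrix.

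The closest earlier converses come from discrete geometry. If only one side of the box is ever active, the problem is to count faces of a polytope, and McMullen's upper bound theorem applies [13]. Clarkson [14], Mulmuley [15] and Wagner [16] extended that theory to levels in arrangements. In particular, Wagner determined the maximum number of vertices in the first $\ell$ levels up to a constant factor. From this literature we borrow the ideas of classifying vertices by the signs of their multipliers and of reversing the objective. We combine them with random sampling in the style of [17]. The resulting identity controls the recovery probability with no constant factor lost, and it extends to costs with several breakpoints.

Sec. II describes the program and the low-pass matrix. Sec. III states the results, gives the key lemmas and proves the threshold. Sec. IV compares the rates numerically, and Sec. V concludes. The remaining proofs are in the Appendix.

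### A. Notation and Problem Definition

We follow the notation of [1]. A prime denotes transpose, $b_S$ is the restriction of a vector $b$ to the set $S$, and $A_S$ consists of the columns of $A$ indexed by $S$. The standard normal distribution function is $\Phi$.

We observe $y=Ax\in\mathbb R^n$, where $x\in\mathbb R^m$ has support $N$. We are given a set $T$ of size $k$ and a vector $\hat\mu_T$. The set of misses is $\Delta:=N\setminus T$. The error $e:=x_T-\hat\mu_T$ satisfies $\|e\|_\infty\le\rho$, with $\rho>0$. The active sets are
$$T_{a+}:=\{i\in T:e_i=\rho\},\qquad T_{a-}:=\{i\in T:e_i=-\rho\}.$$

**Assumption 1.** Independently for each $i\in T$, we have $i\in T_{a+}$ with probability $p_+$ and $i\in T_{a-}$ with probability $p_-$. Here $0\le p_\pm<1$ and $0<p_++p_-\le1$.

The inactive errors and the values on $\Delta$ are arbitrary. The matrix is deterministic and may depend on $T$ and $p_\pm$. Random matrices independent of $e$ are covered by conditioning. A program *recovers* $x$ if $x$ has finite cost and is its unique minimizer. We write $P_{\rm rec}$ for the probability of this event. Define
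$$q_\pm:=1-p_\pm,\qquad R:=\frac{2q_+q_-}{q_++q_-},\qquad V:=\frac{R^3}{2}\Big(\frac{p_+}{q_+^2}+\frac{p_-}{q_-^2}\Big).\tag{1}$$
Also let $q:=\min(q_+,q_-)$, so that $q\ge R/2$.

## II. Reg-mod-BP with Low-Pass Measurements

Reg-mod-BP solves
$$\min_\beta\ \|\beta_{T^c}\|_1\quad\text{subject to}\quad y=A\beta,\quad \|\beta_T-\hat\mu_T\|_\infty\le\rho.\tag{2}$$
Call a vector $h$ *admissible* if $h_i\le0$ on $T_{a+}$ and $h_i\ge0$ on $T_{a-}$. If $\beta$ is feasible, then $\beta-x$ is admissible.

Let $L:=\lfloor(n-1)/2\rfloor$. The low-pass matrix $F_n$ has the constant row and the rows $\cos(2\pi ji/m)$ and $\sin(2\pi ji/m)$ for $1\le j\le L$, where $i$ is the column index. If $n$ is even, we add a zero row.

An *alternating chain* is a sequence $i_1<i_2<\cdots$ in $T$ whose odd-numbered terms avoid $T_{a+}$ and whose even-numbered terms avoid $T_{a-}$.

**Proposition 1.** If there is no alternating chain of length $2L$, then the null space of $F_n$ contains no nonzero admissible vector supported on $T$. If also $\Delta=\emptyset$, then (2) with $A=F_n$ recovers $x$.

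*Proof.* Let $h\ne0$ and $F_nh=0$. Place $h_i$ at the angle $2\pi i/m$, and suppose that the nonzero entries change sign $2j$ times around the circle. Choose an angle $\phi_l$ strictly inside each sign change. Up to an overall sign, $\prod_{l=1}^{2j}\sin((\phi-\phi_l)/2)$ agrees in sign with every nonzero entry of $h$. This is a trigonometric polynomial of degree $j$, and it is not orthogonal to $h$. Hence $j>L$.

Thus $h$ has $2L$ entries of alternating sign, starting with a positive one. If $h$ is admissible and supported on $T$, their indices form an alternating chain. This proves the first claim. When $\Delta=\emptyset$, every minimizer of (2) is supported on $T$, which gives the second. $\blacksquare$

A chain can be found greedily by scanning $T$ from left to right. Under Assumption 1, the waiting times are independent geometric variables $G_1,G_2,\ldots$ whose success probabilities alternate between $q_+$ and $q_-$. So, for $A=F_n$ and $\Delta=\emptyset$,
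$$P_{\rm rec}\ge\Pr(H>k),\qquad H:=G_1+\dots+G_{2L},\qquad \mathbb EH=2L/R.\tag{3}$$
About $Rk$ measurements therefore suffice. We show next that no matrix improves on this.

## III. Exact Reconstruction Threshold

We state and discuss the results in Sec. III-A. The key lemmas are in Sec. III-B, and the proofs of Theorems 1 and 3 are in Sec. III-C.

### A. Exact Reconstruction Results

**Theorem 1 (Optimal threshold).** Consider (2) under Assumption 1, and let $0<\epsilon\le1$.

1. For every matrix with $n\le(1-\epsilon)Rk$ rows and every $\Delta$,
$$P_{\rm rec}\le \exp(-\epsilon^2Rk/32)+(2n+1)\exp(-\epsilon Rk).\tag{4}$$
2. If $A=F_n$, $\Delta=\emptyset$ and $n\ge(1+\epsilon)Rk+2$, then $P_{\rm rec}\ge1-\exp(-\epsilon^2Rk/16)$.
3. Fix $p_\pm$ and $\tau\in\mathbb R$. Let $k\to\infty$ with $n=\lfloor Rk+\tau\sqrt{Vk}\rfloor$. For every sequence of matrices and sets of misses,
$$\limsup P_{\rm rec}\le\Phi(\tau).\tag{5}$$
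For $A=F_n$ and $\Delta=\emptyset$, we have $P_{\rm rec}\to\Phi(\tau)$.

The constants in parts 1 and 2 are absolute. So the threshold is $Rk$ whenever $Rk\to\infty$, even if $p_\pm$ vary with $k$.

Recovery from $F_n$ alone can be badly conditioned, and part 2 allows no misses. The next result removes both restrictions at an arbitrarily small cost in rate, using a matrix that does not depend on $T$.

**Theorem 2 (Misses and noise).** Fix $p_\pm$, $\kappa\in(0,1]$ and $\eta>0$. There are constants $\epsilon_0,c,C>0$ and, for every large $m$, a matrix $A$ with at most $(\kappa R+\eta)m$ rows and operator norm one, with the following property.

Let each index belong to $T$ independently with probability $\kappa$, and let Assumption 1 hold given $T$. With probability at least $1-\exp(-cm)$, the following holds for all $\Delta$ with $|\Delta|\le\epsilon_0m$ and all $y,\sigma$ with $\|y-Ax\|_2\le\sigma$. Every minimizer $\hat x$ of (2), with the data constraint relaxed to $\|y-A\beta\|_2\le\sigma$, satisfies
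$$\|\hat x-x\|_2\le C\sigma.$$

Taking $\sigma=0$ gives exact recovery. By Theorem 1, the rate $\kappa R$ cannot be lowered. The proof is in Appendix E.

We now let the cost vary as well as the matrix. Suppose that the errors $e_i$ are independent and take the levels $-\rho=a_1<\dots<a_Q=\rho$ with positive probabilities $p_1,\dots,p_Q$. Thus $p_-=p_1$ and $p_+=p_Q$. Consider
$$\min_\beta\ \sum_{i\in T}f_i(\beta_i-\hat\mu_i)+g(\beta_{T^c})\quad\text{subject to}\quad y=A\beta.\tag{6}$$
Each $f_i:\mathbb R\to(-\infty,\infty]$ is convex and finite on $[-\rho,\rho]$, and $g$ is arbitrary. These functions may depend on $A$, but not on $e$. Reg-mod-BP is a special case. Define
$$S_c:=\frac1{q_+}\sum_{j<c}p_j+\frac1{q_-}\sum_{j>c}p_j-1,\qquad 1\le c\le Q.$$

**Theorem 3 (Optimality among separable convex programs).** If $S_c\ge0$ for all $c$, then (4) holds for every program (6) and every matrix with $n\le(1-\epsilon)Rk$ rows. If $S_c=0$ for all $c$, then (5) holds as well.

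**Remark 1 (Applicability).** We have
$$S_1=S_Q=0,\qquad S_{j+1}-S_j=\frac{p_j}{q_+}-\frac{p_{j+1}}{q_-}.\tag{7}$$
All the $S_c$ vanish for two-level, uniform and truncated geometric laws. For a log-convex law, $p_j/p_{j+1}$ is nonincreasing. The increments in (7) then change sign at most once, from positive to negative, so $S_c\ge0$. If $p_+=p_-$, the condition says that no level is more likely than the extreme ones.

**Remark 2 (The hypotheses of Theorem 3).** When $p_+=p_-$, the condition on $S_c$ is also necessary. Suppose that $p_c>p_+$ and $\Delta=\emptyset$. Let $g$ force $\beta_{T^c}=0$, and take $f_i(z)=|z-a_c|$ on the box and $+\infty$ outside. By [9], the Gaussian rate is at most $\mathbb E\,{\rm dist}^2(G,t\,\partial f_i(e_i))$ for every $t>0$, where $G$ is standard normal. As $t\downarrow0$, this equals $R-2\sqrt{2/\pi}\,(p_c-p_+)t+O(t^2)$, which is less than $R$.

Some restriction such as separability is needed too. One generic measurement $A_T$ is injective on the grid of possible errors. By Jensen's inequality, minimizing the convex envelope of $z\mapsto(A_Tz)^2$ on that grid recovers every grid point.

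**Remark 3 (Binary signals and threshold units).** Take $T=\{1,\dots,m\}$ and $\hat\mu_i=\rho=1/2$. A binary signal with independent entries of density $p$ then has threshold $2p(1-p)m$, over all matrices and all separable convex costs.

By Gordan's theorem, (2) succeeds in this case exactly when some $w$ satisfies ${\rm sgn}(A_i'w)={\rm sgn}(e_i)$ for all $i$. So a linear threshold unit with $n$ weights and optimally chosen inputs has a capacity of $(1+o(1))\,n/(2p(1-p))$ independent labels of bias $p$. The case $p=1/2$ is Cover's capacity $2n$ [5].

### B. Proof of the Converse: Key Lemmas

As in [1], we start from a dual certificate. Fix levels $-\rho=a_1<\dots<a_Q=\rho$. For Theorem 1 we take $Q=2$, so that inactive errors lie between the two levels.

Suppose we are given *thresholds* $t_{i,1}<\dots<t_{i,Q-1}$ for each $i\in T$, and put $t_{i,0}=-\infty$ and $t_{i,Q}=\infty$. A *cell* is a product $Y=\prod_{i\in T}Y_i\subseteq\mathbb R^T$ of nonempty closed intervals, where the endpoints of $Y_i$ are among the $t_{i,j}$. Single points are allowed. The cell $Y(e)$ of an error vector is given by
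$$Y_i(e):=\begin{cases}[t_{i,c-1},t_{i,c}]\cap\mathbb R&\text{if }e_i=a_c,\\ \{t_{i,c}\}&\text{if }a_c<e_i<a_{c+1}.\end{cases}$$
This is the subdifferential at $e$ of the piecewise linear cost on the box with slopes $t_{i,j}$.

An index $i$ is a *contact* of $z\in\mathbb R^T$ if $z_i=t_{i,j}$ for some $j$. Let $E_0\subset E_1\subset\dots\subset E_k=\mathbb R^T$ be subspaces with $\dim E_d=d$. We call the thresholds and subspaces *generic* if, for every $d$:

- **(G1)** restriction to any $d$ coordinates is a bijection from $E_d$ to $\mathbb R^d$;
- **(G2)** no point of $E_d$ has more than $d$ contacts.

**Lemma 1.** In the setting of Theorem 1 or Theorem 3, fix the program and a matrix with $n\le k$ rows. There are generic thresholds and subspaces, not depending on $e$, such that recovery implies $Y(e)\cap E_n\ne\emptyset$.

*Proof.* See Appendix A.

A *vertex of order $d$* is a point $v\in E_d$ with exactly $d$ contacts. Let $J$ be its set of contacts. By (G1) there are finitely many vertices. The only vertex of order zero is the origin.

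For $d\ge1$, (G1) shows that the vectors supported on $J$ and orthogonal to $E_{d-1}$ form a line. It also shows that a nonzero vector $h$ on this line has no zero entry in $J$ and is not orthogonal to $E_d$. By (G2), $v\notin E_{d-1}$, so $h'v\ne0$. We normalize $h=h(v)$ by $h'v=-1$. For the origin we set $h=0$.

We say that $v$ *anchors* a cell $Y$ if $v\in Y$ and, for every $i\in J$,

- $v_i$ is the right endpoint of $Y_i$ when $h_i>0$;
- $v_i$ is the left endpoint of $Y_i$ when $h_i<0$.

We say that $v$ *caps* $Y$ if the same holds with left and right interchanged.

**Lemma 2.** Every cell $Y$ has exactly one anchor, and its order is the least $d$ with $Y\cap E_d\ne\emptyset$. For each $d\ge1$, at most two vertices of order $d$ cap $Y$.

*Proof.* See Appendix B.

We apply this to random cells. Call nonnegative numbers $\omega_1,\dots,\omega_Q$ and $l_j,r_j$ ($1\le j<Q$) *balanced* if
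$$\omega_{j+1}=\omega_j+l_j-r_j\qquad(1\le j<Q).$$
Their *mass* is $M:=\omega_1+\sum_jl_j$. The weight $W(v)$ of a vertex is the product over $i\in T$ of the factors
$$\begin{cases}\omega_c&\text{if }t_{i,c-1}<v_i<t_{i,c},\\ r_j&\text{if }v_i=t_{i,j}\text{ and }h_i>0,\\ l_j&\text{if }v_i=t_{i,j}\text{ and }h_i<0.\end{cases}$$
Define $\overline W(v)$ in the same way, with $l_j$ and $r_j$ interchanged.

**Lemma 3.** For balanced numbers and every integer $b\ge0$,
$$\sum_vW(v)=M^k,\qquad \sum_{v\text{ of order}\le b}\overline W(v)\le(2b+1)M^k.$$

*Proof.* See Appendix C.

Now let $v$ be the anchor of the random cell $Y(e)$. Let $d_+$ and $d_-$ count the positive and negative entries of $h(v)$, so that $v$ has order $d=d_++d_-$. By Lemmas 1 and 2,
$$P_{\rm rec}\le\Pr(d\le n).\tag{8}$$

**Lemma 4.** In the setting of Theorem 1 or Theorem 3, for $0\le z\le q$ and every integer $b\ge0$,
$$\mathbb E\Big[\Big(1-\frac z{q_+}\Big)^{d_+}\Big(1-\frac z{q_-}\Big)^{d_-}\Big]\le(1-z)^k,\tag{9}$$
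$$\mathbb E\Big[\Big(\frac{q_+}{q_-}\Big)^{d_--d_+}\mathbf 1_{\{d\le b\}}\Big]\le2b+1.\tag{10}$$
In the setting of Theorem 1, and also when all $S_c=0$, (9) holds with equality for every real $z\le q$.

*Proof.* See Appendix D.

These two relations explain the harmonic mean. By (9), $d_+/q_++d_-/q_-$ cannot be much smaller than $k$. If, say, $q_-<q_+$, then by (10) $d_-$ cannot be much larger than $d_+$. Subject to both constraints, $d_++d_-$ is smallest when $d_+=d_-=Rk/2$.

### C. Proof of Theorems 1 and 3

Put
$$\Sigma:=\frac{d_+}{q_+}+\frac{d_-}{q_-},\qquad \Xi:=\frac{d_--d_+}{2}\Big(\frac1{q_-}-\frac1{q_+}\Big).$$
Then $\Sigma=d/R+\Xi$. We have $R\,\Xi=(d_--d_+)(q_+-q_-)/(q_++q_-)$ and $|\log(q_+/q_-)|\ge2|q_+-q_-|/(q_++q_-)$. So $\Xi>0$ implies $(d_--d_+)\log(q_+/q_-)\ge2R\,\Xi$. By (10) and Markov's inequality,
$$\Pr(d\le b,\ \Xi\ge\xi)\le(2b+1)\exp(-2R\xi)\qquad(\xi>0).\tag{11}$$

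**Proof of (4).** Take $z=\epsilon q/4$ in (9). Since $\log(1-t)\ge-t-t^2$ on $[0,1/2]$,
$$\mathbb E\exp\big(-(z+z^2/q)\Sigma\big)\le\exp(-zk).$$
Therefore
$$\Pr\big(\Sigma\le(1-\epsilon/2)k\big)\le\exp\Big(-\frac{z\epsilon k}2+\frac{z^2k}q\Big)=\exp\Big(-\frac{\epsilon^2qk}{16}\Big)\le\exp\Big(-\frac{\epsilon^2Rk}{32}\Big).$$
If instead $\Sigma>(1-\epsilon/2)k$ and $d\le n\le(1-\epsilon)Rk$, then $\Xi>\epsilon k/2$. Apply (11) with $b=n$, and then (8).

**Proof of (5).** Since $R<1$, we have $n\le k$ for large $k$. Put
$$\nu:=\frac V{R^2},\qquad \zeta:=\frac2{q_++q_-},\qquad Z:=\frac{k-\Sigma}{\sqrt k},\qquad \Sigma_2:=\frac{d_+}{q_+^2}+\frac{d_-}{q_-^2}.$$
By (1), $1+\nu=\frac R2(q_+^{-2}+q_-^{-2})$ and $2/R=1+\nu+\zeta$. Hence
$$\Sigma_2=(1+\nu)\frac dR+\frac2R\,\Xi=(1+\nu)\Sigma+\zeta\,\Xi.\tag{12}$$

Fix $\theta\in\mathbb R$ and use the equality in (9) with $z=\theta/\sqrt k$. Expand the logarithms to second order. Since $d_\pm\le k$, the remainder is $O(k^{-1/2})$ uniformly, and so
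$$\mathbb E\exp\Big(\theta Z-\frac{\theta^2}2\Big(\frac{\Sigma_2}k-1\Big)\Big)\to1.\tag{13}$$
The ratio $\Sigma_2/k$ is bounded. Thus $\mathbb E\exp(\theta Z)$ stays bounded for every real $\theta$. It follows that $Z$ is tight, that $\Sigma/k\to1$ in probability, and that the variables in (13) are uniformly integrable. Also, (11) with $b=k$ gives
$$\Pr(\Xi\ge k^{1/4})\to0.\tag{14}$$

Pass to a subsequence on which $\Pr(d\le n)$ tends to its upper limit and $(Z,\Xi/k)$ converges in distribution to some $(Z_\infty,X)$. By (14), $X\le0$. By (12) and (13),
$$\mathbb E\exp\Big(\theta Z_\infty-\frac{\theta^2}2\zeta X\Big)=\exp(\theta^2\nu/2)\qquad\text{for all }\theta\in\mathbb R.$$
Let $G$ be an independent standard normal variable. The left side is the moment generating function of $Z_\infty+\sqrt{-\zeta X}\,G$. That variable is therefore normal with mean zero and variance $\nu$.

On the event $d\le n$,
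$$Z+\frac{\Xi}{\sqrt k}=\frac{k-d/R}{\sqrt k}\ge-\tau\sqrt\nu.$$
Fix $\delta>0$. Outside an event of vanishing probability, this inequality implies $Z\ge-\tau\sqrt\nu-\delta$, by (14). It likewise implies $\Xi/k\ge-\delta$, by tightness of $Z$. Apply the portmanteau theorem to this closed set, and let $\delta\downarrow0$. We obtain
$$\limsup\Pr(d\le n)\le\Pr\big(Z_\infty\ge-\tau\sqrt\nu,\ X=0\big)\le\Pr\big(Z_\infty+\sqrt{-\zeta X}\,G\ge-\tau\sqrt\nu\big)=\Phi(\tau).$$
With (8), this proves (5) and completes the proof of Theorem 3.

**The low-pass matrix.** We use (3). Since $G_j\ge0$, for $\lambda\ge0$ we have $\mathbb E\exp(-\lambda G_j)\le\exp(-\lambda\mathbb EG_j+\lambda^2\mathbb EG_j^2/2)$. Moreover,
$$\sum_{j\le2L}\mathbb EG_j^2\le2L(q_+^{-2}+q_-^{-2})\le8L/R^2.$$
In part 2, $2L\ge n-2\ge(1+\epsilon)Rk$. Optimizing over $\lambda$ gives
$$\Pr(H\le k)\le\exp\Big(-\frac{(2L-Rk)^2}{16L}\Big)\le\exp(-\epsilon^2Rk/16).$$

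In part 3, $H$ has mean $k+\tau\sqrt{\nu k}+O(1)$ and variance $(1+o(1))\nu k$. The central limit theorem gives $\Pr(H>k)\to\Phi(\tau)$. Together with (3) and (5), this completes the proof of Theorem 1. $\blacksquare$

## IV. Numerical Comparisons

Table I lists the threshold $n/k$ for $\Delta=\emptyset$. The entries are evaluated from formulas, not simulated. With a Gaussian matrix, reg-mod-BP has rate $(q_++q_-)/2$ [3]. Adding the better of the two linear costs $\pm\sum_{i\in T}\beta_i$, with $\beta_{T^c}$ held at zero, gives the Gaussian rate [7], [9]
$$\min_t\ \big\{q_+\mathbb E(G-t)_+^2+q_-\mathbb E(t-G)_+^2\big\},$$
where $G$ is standard normal.

**Table I.** Measurements per entry of $T$.

| $(p_+,p_-)$ | Gaussian, reg-mod-BP | Gaussian, box and linear cost | Best matrix, reg-mod-BP ($R$) |
|---|---|---|---|
| $(0.20,\ 0.20)$ | 0.800 | 0.800 | 0.800 |
| $(0.05,\ 0.85)$ | 0.550 | 0.337 | 0.259 |
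| $(0.25,\ 0.75)$ | 0.500 | 0.416 | 0.375 |
| $(0.10,\ 0.90)$ | 0.500 | 0.256 | 0.180 |
| $(0.01,\ 0.99)$ | 0.500 | 0.052 | 0.020 |

The first row corresponds to the five-level uniform errors simulated in [1]. There a Gaussian matrix already attains the optimal rate, and by Theorem 3 no separable convex cost improves on the box. In the other rows the errors are biased, and the choice of matrix matters. For two-level errors with $p_+=p\to0$, the Gaussian rate with a linear cost is of order $p\log(1/p)$, while $R\sim2p$.

## V. Conclusions

When there are few misses, the optimal number of measurements for reg-mod-BP is $k$ times the harmonic mean of $1-p_+$ and $1-p_-$. With no misses, low-pass measurements are optimal to within $o(\sqrt k)$ rows at every fixed recovery probability. For the error laws of Theorem 3, no other separable convex cost lowers the rate.

We have not determined the best separable program when some $S_c$ is negative, nor the optimal rate when $|\Delta|/m$ is not small. The constants in Theorem 2 depend on the gap $\eta$, and the best trade-off between rate and noise sensitivity also remains open.

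## Appendix

### A. Proof of Lemma 1

Reg-mod-BP is (6) with $f_i=0$ on $[-\rho,\rho]$ and $f_i=\infty$ elsewhere. Suppose that $x$ is recovered. Fixing $\beta_{T^c}=x_{T^c}$ shows that $e$ is the unique minimizer of $\sum_if_i(z_i)$ subject to $A_Tz=A_Te$.

Replace each $f_i$ by its piecewise linear interpolant at the levels, set to $\infty$ outside the box. This does not lower the cost anywhere and does not change it at $e$. So $e$ remains the unique minimizer. Let $t^0_{i,1}\le\dots\le t^0_{i,Q-1}$ be the slopes of the interpolant.

For an array $t$ of slopes, let $D_e(h,t)$ be the one-sided derivative of the corresponding cost at $e$ in an admissible direction $h$. It is continuous in $(h,t)$. For nondecreasing slopes and a matrix $B$, the point $e$ is the unique minimizer subject to $Bz=Be$ if and only if
$$\max\{\|Bh\|_2,\ D_e(h,t)\}>0\quad\text{for every admissible unit vector }h.\tag{15}$$
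By compactness, (15) is an open condition on $(B,t)$. It depends on $e$ only through the positions of its entries relative to the levels, and there are finitely many such patterns. So there is one neighborhood of $(A_T,t^0)$ on which (15) holds for every recovered $e$.

Choose a $k\times k$ matrix all of whose minors are nonzero and whose first $n$ rows form a matrix $B$ close to $A_T$. Let $E_d$ be the span of its first $d$ rows. Then (G1) holds.

By (G1), any $d$ contacts determine a point of $E_d$. A further contact would force one threshold to equal a fixed linear function of thresholds belonging to other coordinates. So (G2) fails only on finitely many hyperplanes in the space of arrays $t$. Choose a strictly increasing array close to $t^0$ that avoids them.

Every recovered $e$ minimizes the perturbed polyhedral cost subject to $Bz=Be$. The Karush–Kuhn–Tucker conditions give a vector $w$ with $B'w\in Y(e)$, and $B'w\in E_n$. $\blacksquare$

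### B. Proof of Lemma 2

For $d\ge1$, fix a linear functional $\phi_d$ on $E_d$ with kernel $E_{d-1}$. If $v$ is a vertex of order $d$, then $z\mapsto h(v)'z$ is a nonzero multiple of $\phi_d$ on $E_d$.

*Uniqueness.* The origin anchors $Y$ exactly when $0\in Y$. Suppose that a vertex $v$ of order $d\ge1$ anchors $Y$. For all $z\in Y$,
$$h'z\le h'v=-1,$$
with equality only if $z_J=v_J$. Hence $Y$ misses $E_{d-1}$, and $d$ is the least index for which $Y$ meets $E_d$. By (G1), the only point of $E_d$ with $z_J=v_J$ is $v$. So $v$ is the unique minimizer of $|\phi_d|$ on $Y\cap E_d$, and $Y$ determines $v$.

*Existence.* Let $d$ be least with $Y\cap E_d\ne\emptyset$. It exists because $E_k=\mathbb R^T$. If $d=0$, the origin is an anchor. Otherwise $\phi_d$ has constant nonzero sign on the polyhedron $Y\cap E_d$, and we may take it to be positive.

The linear program that minimizes $\phi_d$ on this polyhedron is feasible and bounded, so it has a solution $v$. Its optimality conditions give a vector $h$ in the outward normal cone of $Y$ at $v$ with $h'z=-\phi_d(z)$ for all $z\in E_d$. Thus $h_i>0$ only at right endpoints and $h_i<0$ only at left endpoints.

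The vector $h$ is nonzero and orthogonal to $E_{d-1}$. By (G1) it has at least $d$ nonzero entries. Each is a contact of $v$, and by (G2) there are at most $d$ contacts. So $v$ is a vertex of order $d$. Since $h'v<0$, the vector $h$ is a positive multiple of $h(v)$. Hence $v$ anchors $Y$.

*Caps.* If a vertex $v$ of order $d\ge1$ caps $Y$, then $h'z\ge h'v$ on $Y$, with equality only if $z_J=v_J$. So $v$ is either the unique minimizer or the unique maximizer of $\phi_d$ on $Y\cap E_d$. There are at most two such points. $\blacksquare$

### C. Proof of Lemma 3

The balance equations give $M=\omega_Q+\sum_jr_j$. If $M=0$, all the numbers vanish and the claim is trivial. Otherwise we may assume $M=1$, by homogeneity.

Define random indices $I_-\in\{0,\dots,Q-1\}$ and $I_+\in\{1,\dots,Q\}$ by
$$\Pr(I_-=0)=\omega_1,\quad\Pr(I_-=j)=l_j,\quad\Pr(I_+=j)=r_j,\quad\Pr(I_+=Q)=\omega_Q,$$
where $1\le j<Q$. For $1\le c\le Q$,
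$$\Pr(I_-<c)-\Pr(I_+<c)=\omega_1+\sum_{j<c}(l_j-r_j)=\omega_c\ge0.$$
So the quantile coupling has $I_-\le I_+$, and $\Pr(I_-<c\le I_+)=\omega_c$.

Form a random cell by drawing such a pair independently for each $i$ and taking $Y_i$ to have endpoints $t_{i,I_-}$ and $t_{i,I_+}$. A fixed vertex $v$ anchors this cell with probability $W(v)$ and caps it with probability $\overline W(v)$. By Lemma 2, the cell has exactly one anchor and at most $2b+1$ caps of order at most $b$. Take expectations. $\blacksquare$

### D. Proof of Lemma 4

*Setting of Theorem 1.* Here $Q=2$. The interval $Y_i(e)$ is $(-\infty,t_{i,1}]$ with probability $p_-$, is $[t_{i,1},\infty)$ with probability $p_+$, and is otherwise $\{t_{i,1}\}$. So the probability $P(v)$ that $v$ anchors $Y(e)$ is its weight for the balanced numbers
$$\omega_1=p_-,\qquad\omega_2=p_+,\qquad l_1=q_-,\qquad r_1=q_+.$$
Their mass is one, and $\overline W(v)=P(v)(q_+/q_-)^{d_--d_+}$. Lemma 3 gives (10).

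For $z\le q$, replace $l_1$ by $q_--z$ and $r_1$ by $q_+-z$. The numbers remain balanced, the mass becomes $1-z$, and the weight of $v$ becomes
$$P(v)(1-z/q_+)^{d_+}(1-z/q_-)^{d_-}.\tag{16}$$
Lemma 3 gives equality in (9).

*Setting of Theorem 3.* Now $P(v)$ is the weight of $v$ for $\omega_c=p_c$, $l_j=p_{j+1}$ and $r_j=p_j$. For $0\le z\le q$, consider
$$\omega_c=p_c+zS_c,\qquad l_j=(1-z/q_-)\,p_{j+1},\qquad r_j=(1-z/q_+)\,p_j.$$
These numbers are nonnegative, and they are balanced by (7). Their mass is $p_-+(1-z/q_-)q_-=1-z$. Since $\omega_c\ge p_c$, the weight of $v$ is at least (16). This proves (9). If all $S_c=0$, the same choice is valid for every $z\le q$ and the weight equals (16).

Next consider
$$\omega_c=p_c+(q_++q_-)S_c,\qquad l_j=\frac{q_-}{q_+}\,p_j,\qquad r_j=\frac{q_+}{q_-}\,p_{j+1}.$$
By (7),
$$\omega_{j+1}-\omega_j=p_{j+1}-p_j+(q_++q_-)\Big(\frac{p_j}{q_+}-\frac{p_{j+1}}{q_-}\Big)=l_j-r_j.$$
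The mass is $p_-+q_-=1$. Again $\omega_c\ge p_c$, so $\overline W(v)\ge P(v)(q_+/q_-)^{d_--d_+}$. Lemma 3 gives (10). $\blacksquare$

### E. Proof of Theorem 2

The matrix has two parts. Short low-pass blocks supply the rate $\kappa R$, and a few further rows handle the exceptional blocks and the misses.

*The additional rows.* By [18], there is $c_1=c_1(\eta)>0$ such that the following holds for large $m$ and $s=\lceil c_1m\rceil$. Some matrix $A_1$ with at most $\eta m/2$ rows satisfies $\frac12\|h\|_2^2\le\|A_1h\|_2^2\le\frac32\|h\|_2^2$ for all $s$-sparse $h$. Its operator norm is then bounded independently of $m$.

Split an arbitrary $h$ into pieces $h^0,h^1,\ldots$ of $s$ entries each, in decreasing order of magnitude. Then $\sum_{j\ge1}\|h^j\|_2\le\|h\|_1/\sqrt s$. Applying the lower bound to $h^0$ and the upper bound to the other pieces gives
$$\|h\|_2\le\sqrt2\,\|A_1h\|_2+\frac{3\|h\|_1}{\sqrt{c_1m}}.\tag{17}$$
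Choose $\gamma>0$ with $3\sqrt{3\gamma/c_1}\le1/4$.

*The blocks.* Divide the indices into blocks of a fixed length $m_0$, leaving fewer than $m_0$ over. Measure each block with its own low-pass matrix $F$ having $2L+1$ rows, where
$$(\kappa R+\eta/4)m_0\le2L<2L+1\le(\kappa R+\eta/2)m_0.$$
Let $A$ consist of these rows and those of $A_1$. It has at most $(\kappa R+\eta)m$ rows.

Call a block *good* if it contains no alternating chain of length $2L$. The greedy waiting times now have success probabilities $\kappa q_+$ and $\kappa q_-$. Their sum has mean $2L/(\kappa R)\ge(1+\eta/4)m_0$. By the law of large numbers, we can fix $m_0$ so large that a block is bad with probability at most $\gamma$.

The blocks are independent. Let $U$ be the union of the bad blocks and the leftover indices. By Hoeffding's inequality, $|U|\le3\gamma m$ with probability at least $1-\exp(-cm)$ for large $m$. Assume that this holds.

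For a good block $b$, Proposition 1 shows that $\|h_{b\setminus T}\|_1+\|Fh_b\|_2>0$ for every nonzero admissible $h_b$. The admissible vectors form a closed cone, and a block has finitely many possible patterns. By compactness, there is $\Gamma$, independent of $m$, such that
$$\|h_b\|_1\le\Gamma\big(\|h_{b\setminus T}\|_1+\|Fh_b\|_2\big).\tag{18}$$
Choose $\epsilon_0>0$ with $6\Gamma\sqrt{\epsilon_0/c_1}\le1/4$.

*The error bound.* Let $h=\hat x-x$. It is admissible and satisfies $\|Ah\|_2\le2\sigma$. Since $x$ is feasible, $\|\hat x_{T^c}\|_1\le\|x_\Delta\|_1$. This gives
$$\|h_{T^c}\|_1\le2\|h_\Delta\|_1\le2\sqrt{\epsilon_0m}\,\|h\|_2.$$
Sum (18) over the good blocks and use the Cauchy–Schwarz inequality:
$$\|h\|_1\le\big(\sqrt{3\gamma m}+2\Gamma\sqrt{\epsilon_0m}\big)\|h\|_2+\Gamma\sqrt m\,\|Ah\|_2.$$
Substituting into (17),
$$\|h\|_2\le\tfrac12\|h\|_2+\big(\sqrt2+3\Gamma/\sqrt{c_1}\big)\|Ah\|_2.$$
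Thus $\|h\|_2\le C\sigma$. The operator norm of $A$ is bounded independently of $m$, so normalizing it to one changes only $C$. $\blacksquare$
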